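# The effective size of a source network in latent space transfer learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A source network often contains the target's nodes together with many extra nodes whose latent positions are unknown. We determine what these extra nodes are worth when the networks are sparse. Under the logistic latent space model with degree heterogeneity, we obtain matching upper and lower bounds on the minimax risk for the target positions. Each source enters through an effective size. Up to constants, this is the final size of an epidemic that starts at the shared nodes and has the source's Kesten–Stigum ratio as its reproduction number. With $n$ shared and $m$ extra nodes, it is of order $n$ below the threshold, $\sqrt{nm}$ at the threshold, and $m$ above it. One estimator attains the rate without knowing which sources are transferable. For sources stored separately, one round of feedback attains the same rate with $O(n)$ bits per source. Without feedback, such messages from subcritical sources cannot improve on the target-only rate.

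## 1 Introduction

Latent space models explain the edges of a network by low-dimensional positions attached to its nodes (Hoff et al., 2002; Ma et al., 2020). A node with few edges cannot be positioned accurately, which makes it attractive to borrow from other networks. The benefit of pooling is well understood for dense layers on a common node set (MacDonald et al., 2022; He et al., 2025; Tian et al., 2024). Transfer has also been studied for edge probabilities (Jalan et al., 2024; Wang et al., 2025) and for communities (Guo et al., 2025).

Fang, Qin and Fan (2025) introduced a transfer model in which the sources are larger than the target. In their simulations, keeping the extra nodes works better than discarding them. Their error bound, however, has the same order as the target-only bound. They leave open how sources reduce the error, and how to transfer when the sources are stored separately.

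The extra nodes make the first question difficult. An edge to an extra node helps only to the extent that this node can itself be located, and in a sparse source it cannot be located consistently. In block models, the flow of information along paths changes at the Kesten–Stigum threshold (Kesten and Stigum, 1966; Evans et al., 2000; Massoulié, 2014; Mossel et al., 2015). This theory has been extended to revealed labels (Kanade et al., 2014; Cai et al., 2016), nearly critical trees (Gu et al., 2020), node features (Baranwal, 2026) and multiple layers (Gong et al., 2026). It concerns discrete labels, and to our knowledge it has not produced a minimax rate for transferring continuous positions.

This paper answers both questions for sparse networks. There are three obstacles. The positions and degree parameters of the extra nodes are arbitrary, so the Bayes rule is unavailable. Near the threshold, the information is spread over paths of many lengths. Finally, each source distorts the latent space in its own unknown, nonlinear way. We address these by sending an initial estimate along source paths, weighting the path lengths, and learning the final correction from held-out target edges.

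Our contributions are threefold. First, we find the minimax rate, with no logarithmic gap, below, at and above the threshold. Second, we attain it without knowing the sources' spectra or their distances from the target. Third, we show that under a linear communication budget, one round of feedback is sufficient for this rate and in general necessary.

## 2 Models and notations

The target network has nodes $1,\dots,n$ and adjacency matrix $A^t$. Its edges are independent, with
$$\operatorname{logit}P(A^t_{ii'}=1)=\alpha_i^t+\alpha_{i'}^t+z_i^\top z_{i'},\qquad i<i'.$$
The vectors $z_i\in\mathbb R^k$ are the rows of $Z$.

Source $l\in\{1,\dots,L\}$ contains these $n$ nodes and $n_l$ extra nodes. Its adjacency matrix $A^l$ follows the same model, with its own degree parameters $\alpha^l_v$ and latent matrix $(U_{0l}^\top,U_l^\top)^\top$. We write $y_i^l$ for the rows of $U_{0l}\in\mathbb R^{n\times k}$ and $u_j^l$ for the rows of $U_l\in\mathbb R^{n_l\times k}$. The index $i$ denotes a target node, $j$ an extra node, and $v$ either kind. The networks are independent, and all node parameters are deterministic and unknown.

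We use the sparse scaling
$$\alpha_i^t=\tfrac12\log\frac dn+a_i^t,\quad \alpha_v^l=\tfrac12\log\frac{\tau_l}{n_l}+a_v^l,\quad n_l=\lceil n/\gamma_l\rceil,\quad \|U_{0l}-Z\|_*\le\delta_l\sqrt n,\tag{1}$$
where the $a$'s are bounded, $\gamma_l\in(0,1]$, $\tau_l>0$ and $\delta_l\ge0$. Degrees are of order $d$ in the target and $\tau_l$ in source $l$. The informative set at level $h$ is $\mathcal A_h=\{l:\delta_l\le h\}$. With $J=I_n-1_n1_n^\top/n$, the loss is
$$\ell(\hat Z,Z)=n^{-1}\min_{O^\top O=I_k}\|J\hat Z-JZO\|_F^2 .$$

We call $(d,L,(\gamma_l,\tau_l,\delta_l)_{l\le L})$ the *design* and hold it fixed as $n\to\infty$. The constants $c,C$, and those implicit in $\asymp$, depend only on $k$ and the constants $M,\nu,\kappa$ of Section 3.2. **They never depend on the design.** Terms $o(\cdot)$ and $O(\cdot)$ may depend on the design, but are uniform over nodes and node parameters. Let $\mathbb B=\{z\in\mathbb R^k:|z|\le M\}$ and $\sigma(x)=1/(1+e^{-x})$.

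## 3 Transfer learning for sparse networks

### 3.1 Transfer learning algorithm

Assign each target edge independently and uniformly to one of three graphs $A^{(1)},A^{(2)},A^{(3)}$.

**Initial stage.** We use a trimmed version of the spectral initialization of Ma et al. (2020). Put $\Lambda=e^{2M+M^2}$. For a graph with $m$ nodes and average degree $\hat D>0$, do the following.

1. Delete all edges at nodes of degree above $4\Lambda^2\hat D$.
2. Take the best approximation of rank $\lceil\hat D^{1/2}\rceil$.
3. Raise all entries below $\hat D/(2\Lambda^2m)$ to that value, take entrywise logarithms, and center the rows and columns.
4. Take the best Frobenius approximation $\tilde X\tilde X^\top$ with $\tilde X\in\mathbb R^{m\times k}$, and project the rows of $\tilde X$ onto the ball of radius $2M$.

An empty graph returns $\tilde X=0$. Apply this procedure to $A^{(1)}$ and to the subgraph on the extra nodes of each source. Every node $v$ receives an estimate $\tilde x_v$. Set $\tilde x_v^+=(1,\tilde x_v^\top)^\top$.

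**Transferring stage.** For each target node $i$, let $\xi_i$ list the vectors
$$\sum_{i'}A^{(2)}_{ii'}\tilde x^+_{i'},\quad \sum_{i'}A^l_{ii'}\tilde x^+_{i'},\quad \sum_jA^l_{ij}\tilde x_j^+,\quad \sum_{j_0,\dots,j_t,i'}A^l_{ij_0}A^l_{j_0j_1}\cdots A^l_{j_ti'}\,\tilde x^+_{i'}\tag{2}$$
for all $l$ and $t\ge0$. The last sum is over distinct extra nodes $j_0,\dots,j_t$ and target nodes $i'\ne i$.

Let $F_1,F_2,\dots$ enumerate the $\mathbb R^k$-valued polynomials with rational coefficients in finitely many coordinates of $\xi_i$, each followed by projection onto $\mathbb B$. The $r$th candidate $X^{(r)}$ has rows $F_r(\xi_i)$.

**Debiasing stage.** We choose among the candidates by a variant of the tetrad logit of Graham (2017), which eliminates degree parameters:
$$Q(X)=\sum_{i_1,i_2,i_3,i_4\ \mathrm{distinct}}A^{(3)}_{i_1i_2}A^{(3)}_{i_3i_4}\log\left\{1+e^{-(x_{i_1}-x_{i_3})^\top(x_{i_2}-x_{i_4})}\right\}.$$

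> **Algorithm 1: Transfer along source paths**
>
> **Input:** the networks, $k$, $M$, and a sequence $r_n\to\infty$ with $r_n=o(n)$.
>
> 1. Split the target edges and compute the initial estimates.
> 2. Compute $X^{(1)},\dots,X^{(r_n)}$ from (2).
> 3. Select the candidate with the smallest value of $Q$.
>
> **Output:** the selected candidate $\hat Z$.

The polynomial list is chosen to simplify the proof, and we make no claim about its finite-sample performance.

### 3.2 Theoretical results

Fix a source and drop its index. Write $m=n_l$ and $w_v=e^{a_v}$. The matrix of edge odds among its extra nodes, including the diagonal, is
$$K=\left(\frac\tau m\,w_jw_{j'}e^{u_j^\top u_{j'}}\right)_{j,j'}.$$
It is positive semidefinite. Let $\mu_0\ge\mu_1\ge\cdots$ be its eigenvalues. Let $\phi_0>0,\phi_1,\dots$ be eigenvectors, orthonormal for $\langle f,f'\rangle=m^{-1}\sum_jf(j)f'(j)$. Define
$$H_s(z)=\frac1m\sum_jw_je^{u_j^\top z}\phi_s(j),\qquad H=(H_0,\dots,H_k)^\top,\qquad g=\frac{(H_1,\dots,H_k)^\top}{H_0}.$$
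Thus $g(z)$ is the eigenvector-ratio embedding (Jin, 2015) of a node at $z$.

Let $\mathcal F_n$ be the set of parameters satisfying (1) and the following conditions. Here $M,\nu,\kappa$ are positive constants, and $d_*\ge2$ is the constant of Theorem 1.

- **(C1)** All positions lie in $\mathbb B$, and $|a_i^t|,|a_v^l|\le M$. The rows of each of $Z$, $U_{0l}$ and $U_l$ have sample covariance at least $\nu I_k$.
- **(C2)** In source $l$, the Kesten–Stigum ratio satisfies $\mu_k^2/\mu_0\ge\tau_l$.
- **(C3)** Each source with $1/2\le\tau_l\le d_*$ has three further properties:
  - (a) $\mu_{k+1}\le(1-\kappa)\mu_k$.
  - (b) For some matrix $B$ with $\|B\|\le1$, the symmetric part of the Jacobian of $Bg$ is at least $\kappa I_k$ on $\mathbb B$.
  - (c) The matrix $\Gamma=n^{-1}\sum_iw_iH(y_i)(1,y_i^\top)$ has smallest singular value at least $\kappa$.

Condition (C1) is the usual boundedness and nondegeneracy assumption. It already gives $\mu_k^2/\mu_0\asymp\tau_l$, because $e^{u^\top u'}-1-u^\top u'$ is a positive semidefinite kernel. Condition (C2) fixes the normalization of $\tau_l$. Condition (C3) says that the leading eigenvectors resolve all $k$ latent directions. For example, it prevents them from all depending on one coordinate. It is imposed only in a bounded band of degrees, and it is automatic in dimension one.

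**Proposition 1.** *If $k=1$, then (C1) implies (C3) for every $\kappa\le\kappa_1(M,\nu)$.*

Define
$$q(\gamma,\tau)=\min\left\{1,\ \tau-1+\sqrt{(\tau-1)^2+\gamma}\right\},\qquad q_l=q(\gamma_l,\tau_l),$$
$$I(h)=d+\sum_{l\in\mathcal A_h}\tau_lq_l,\qquad \mathcal R=\min_{h\ge0}\left\{h^2+\frac1{I(h)}\right\}.$$

**Theorem 1.** *There are constants $d_*$ and $C$ such that, for every design with $d\ge d_*$, Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\ \sup_{\mathcal F_n}E\,\ell(\hat Z,Z)\le C\mathcal R .$$

**Theorem 2.** *Let $M\ge M_0(k)$, $\nu\le1/4$ and $\kappa\le\kappa_0(k,M)$. For every design with $d\ge1$,*
$$\liminf_{n\to\infty}\ \inf_{\hat Z}\ \sup_{\mathcal F_n}E\,\ell(\hat Z,Z)\ge c\mathcal R,$$
*where the infimum includes estimators that know the design.*

The minimization over $h$ is the familiar bias–variance trade-off of multi-source transfer (Chakraborty and Maity, 2026, Theorem 2). The new quantity is $q_l$. Source $l$ has density of order $\tau_l/n_l$, so it contributes as much as $n_lq_l$ nodes with known positions would:

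| Regime | Order of the effective size $n_lq_l$ |
|---|---|
| $\tau_l\le1-\sqrt{\gamma_l}$ | $n/(1-\tau_l)$ |
| $\lvert\tau_l-1\rvert\le\sqrt{\gamma_l}$ | $\sqrt{n\,n_l}$ |
| $\tau_l\ge1+\sqrt{\gamma_l}$ | $n_l\min(\tau_l-1,1)$ |

An epidemic with reproduction number $\tau$ and initially infected fraction $1-e^{-\gamma}$ has a final size $x$ that solves $1-x=e^{-\gamma-\tau x}$. We have $-\log(1-x)\ge x+x^2/2$, and $-\log(1-x)\le x+x^2$ for $x\le1/2$. These give $q/2\le x\le2q$, which is the interpretation stated in the abstract.

**Corollary 1.** *Assume the conditions of both theorems. If the extra nodes are discarded, the minimax rate is $\mathcal R$ with each $q_l$ replaced by $\gamma_l$. If their positions are revealed, it is $\mathcal R$ with each $q_l$ replaced by $1$.*

When $\tau_l$ stays below one by a fixed margin, the extra nodes therefore improve the worst-case risk by at most a constant factor, however numerous they are. When it stays above one by a fixed margin, they are as valuable, up to constants, as nodes with known positions.

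### 3.3 Transfer learning with distributed sources

Suppose that each source is stored on its own machine. In a *one-way protocol*, each machine sends the target at most $bn$ bits computed from its own network. In a *feedback protocol*, the target first broadcasts at most $bn$ bits, and each machine then replies with at most $bn$ bits. Randomization is allowed.

**Theorem 3.**

*(a) Under the conditions of Theorem 1, for each design there are a finite $b$ and a feedback protocol with limiting maximum risk at most $C\mathcal R$.*

*(b) Under the conditions of Theorem 2, suppose that $\tau_l(1+\gamma_l)^2<1$ for all $l$. For every finite $b$, every one-way protocol satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal F_n}E\,\ell(\hat Z,Z)\ge c/d,$$
*where $c$ does not depend on $b$ or $L$.*

For example, take $\delta_l=0$, $\gamma_l=\gamma\le1/4$ and $\tau_l=1-2\gamma$. The risk is of order $1/(d+L\sqrt\gamma)$ with feedback and $1/d$ without it. In particular, embedding each source separately, to any fixed precision, and then combining the embeddings does not improve the rate.

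All proofs are in the supplementary material below.

## 4 Conclusion

The minimax value of a sparse source is governed by how far information spreads from the shared nodes. This gives a single rate across the Kesten–Stigum transition. It also explains why a subcritical source must hear from the target before it can compress its data usefully.

Three restrictions remain. The limit in $n$ is taken first, so we do not treat source sizes that grow as a higher power of $n$. The target's degree must exceed a constant. For $k\ge2$, the sharp transition requires (C3).

## Supplementary material

### S1 Preliminaries and proof of Proposition 1

The definition of $q$ gives $q\ge\gamma/3$, $q=1$ for $\tau\ge2$, and
$$q\asymp\frac{\gamma}{1-\tau+\sqrt\gamma}\quad(\tau\le1),\qquad q\asymp\frac{\tau-1+\sqrt\gamma}{\tau}\quad(\tau\ge1).\tag{3}$$

We use two published results. First, let $X,Y\in\mathbb R^{n\times k}$, and let $s_k(Y)>0$ be the smallest singular value of $Y$. Lemma 5.4 of Tu et al. (2016) states that
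$$\min_O\|X-YO\|_F^2\le\frac{\|XX^\top-YY^\top\|_F^2}{2(\sqrt2-1)s_k(Y)^2}.\tag{4}$$

Second, let $A$ be a graph on $m$ nodes with independent edges, and put $D_1=m\max EA_{vv'}$. By Theorem 2.1 of Le et al. (2017), the following holds with probability at least $1-1/m$. If $A'$ is obtained by deleting the edges at any set of at most $10m/D_1$ nodes and has maximum degree $D_2$, then
$$\|A'-EA\|\le C(\sqrt{D_1}+\sqrt{D_2}).\tag{5}$$

We also need a quantitative form of Perron's theorem.

**Lemma 1.** *Let a symmetric matrix have entries $b_pb_{p'}W_{pp'}$, with $b_p>0$ and $W_{pp'}\in[1/\Lambda_0,\Lambda_0]$. Its top eigenvalue $\lambda$ and positive unit eigenvector $e$ satisfy $\Lambda_0^{-2}\le e_p|b|/b_p\le\Lambda_0^2$. All other eigenvalues have modulus at most $(1-\Lambda_0^{-6})\lambda$.*

*Proof.* By the eigenvector equation, $e_p/b_p$ varies by a factor of at most $\Lambda_0^2$. This gives the first claim. Since $\lambda\le\Lambda_0|b|^2$, subtracting $\Lambda_0^{-6}\lambda ee^\top$ leaves an entrywise nonnegative matrix. That matrix has the positive eigenvector $e$, so its spectral radius is $(1-\Lambda_0^{-6})\lambda$. Its other eigenvalues are those of the original matrix. ∎

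Applied to $K$, the lemma gives
$$\phi_0(j)\asymp1,\qquad H_0\asymp1\text{ on }\mathbb B,\qquad \mu_1\le(1-c)\mu_0.\tag{6}$$

**Proof of Proposition 1.** Constants here depend only on $M$ and $\nu$. We use the classical compound-matrix argument of Gantmacher and Krein. Order the $u_j$ increasingly. The matrix of $2\times2$ minors of $K$ has eigenvalues $\mu_s\mu_{s'}$ for $s<s'$. By the mean value theorem, its entries are proportional to $b_pb_{p'}W_{pp'}$, where
$$b_{(j,j')}=w_jw_{j'}(u_{j'}-u_j)\quad(j<j'),\qquad e^{-2M^2}\le W_{pp'}\le e^{2M^2}.$$
Tied pairs give zero rows and can be removed. Lemma 1 yields $\mu_0\mu_2\le(1-c)\mu_0\mu_1$, which is (a).

The top eigenvector has entries $V_{jj'}=\phi_0(j)\phi_1(j')-\phi_1(j)\phi_0(j')$ and Euclidean norm $m$. By (C1), $|b|\asymp m$. After choosing the sign of $\phi_1$, Lemma 1 therefore gives $V_{jj'}\asymp u_{j'}-u_j$. Hence, on $\mathbb B$,
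$$(H_0H_1'-H_1H_0')(z)=m^{-2}\sum_{j<j'}w_jw_{j'}e^{z(u_j+u_{j'})}(u_{j'}-u_j)V_{jj'}\ge c .$$
Thus $g'\ge c$, which is (b). Finally,
$$\det\Gamma=n^{-2}\sum_{i<i'}w_iw_{i'}H_0(y_i)H_0(y_{i'})\{g(y_i)-g(y_{i'})\}(y_i-y_{i'})\ge c .$$
The entries of $\Gamma$ are bounded, so (c) follows. ∎

### S2 Proof of Theorem 1

We construct an accurate function of $\xi_i$ that is allowed to depend on the unknown parameters. We then show that the debiasing stage does as well, up to a constant.

**Lemma 2 (initial estimates).** *Consider a graph on $m$ nodes with independent edges of probabilities*
$$(1-O(1/m))K^\circ_{vv'}\le K^\circ_{vv'},\qquad K^\circ_{vv'}=(D/m)e^{a_v+a_{v'}+x_v^\top x_{v'}}.$$
*Suppose that $|a_v|,|x_v|\le M$, and that the $x_v$ have mean $\bar x$ and covariance at least $\nu I_k$. For each $\varepsilon>0$ there is $D_0(\varepsilon,k,M,\nu)$ with the following property. For fixed $D\ge D_0$, with probability $1-o(1)$, some orthogonal $O$ satisfies*
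$$m^{-1}\sum_v|O\tilde x_v+\bar x-x_v|^2\le\varepsilon^2.$$

*Proof.* With probability $1-o(1)$, $D/(2\Lambda)\le\hat D\le2\Lambda D$. The trimming level then lies between $2D_1$ and $8\Lambda^3D$. By Chebyshev's inequality, a node has degree above $2D_1$ with probability at most $1/D_1$. The number of such nodes has variance $O(m)$, since two degrees share only one edge. Hence (5) applies with probability $1-o(1)$ and gives $\|A'-K^\circ\|\le C\sqrt D$.

Truncating the Taylor series of $e^{x^\top x'}$ at degree $p$ gives rank at most $(p+1)^k$ and error at most $C^{p+1}/(p+1)!$. So there are matrices $K_r$ of rank at most $r$ with $\|K_r-K^\circ\|_F\le De_r$, where $\sqrt r\,e_r\to0$. The best rank-$r$ approximation $\hat A$ of $A'$ satisfies $\|\hat A-K_r\|\le2\|A'-K_r\|$. Taking $r=\lceil\hat D^{1/2}\rceil\asymp\sqrt D$, we obtain
$$\|\hat A-K^\circ\|_F\le2\sqrt{2r}\,(C\sqrt D+De_r)+De_r\le\eta(D)D,$$
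where $\eta(D)\to0$ as $D\to\infty$.

The clipping level is at least $D/(4\Lambda^3m)$ and at most the smallest entry of $K^\circ$. The logarithms therefore have Frobenius error at most $C\eta(D)m$. Centering $\log K^\circ$ gives the Gram matrix of the centered positions. The rank-$k$ approximation at most doubles the error, and (4) converts it into an error for the positions. The final projection cannot increase that error. ∎

Let $\varepsilon_0\in(0,1)$ be a small constant, fixed in Lemma 3, and take $d_*=\max\{2,3D_0(\varepsilon_0/2,k,M,\nu)\}$. Condition on $A^{(1)}$ and on the extra-node subgraphs of the sources with $\tau_l>d_*$. With probability $1-o(1)$, their initial estimates have root mean squared error at most $\varepsilon_0$, and $A^{(1)}$ has maximum degree at most $\log n$. We work on this event until (12). Write $\check x_v=O\tilde x_v+\bar x$ for the aligned estimates. They are bounded linear functions of $\tilde x_v^+$.

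Treat $A^{(2)}$ as source $0$, with $y_i^0=z_i$ and $\delta_0=0$. Put $\mathcal I_0=d$ and $\mathcal I_l=\tau_lq_l$.

**Lemma 3 (information in one source).** *If $\varepsilon_0$ is small enough, the following holds for each $l\ge0$ with $\delta_l\le\varepsilon_0$. There are statistics $R_i^l\ge0$ and $S_i^l\in\mathbb R^k$, and a map $G_l:\mathbb B\to\mathbb R^k$, such that:*

1. *$G_l$ is bounded by $C$, is $C$-Lipschitz, and satisfies $(z-z')^\top\{G_l(z)-G_l(z')\}\ge c|z-z'|^2$.*
2. *For large $n$, $ER_i^l\asymp\mathcal I_l$ and $ES_i^l=G_l(y_i^l)ER_i^l+o(1)$.*
3. *$\operatorname{Var}R_i^l+\operatorname{tr}\operatorname{Var}S_i^l\le C\mathcal I_l+o(1)$.*

*The pair $(R_i^l,S_i^l)$ is a linear function, the same for all $i$, of the coordinates of $\xi_i$ that come from source $l$. Its coefficients and path lengths are bounded in terms of the design.*

*Proof.* **Case 1: $l=0$, $\tau_l<1/2$, or $\tau_l>d_*$.** In the first two cases let $v$ range over the target nodes, and in the third over the extra nodes. Let $x_v$ be the position of $v$ in network $l$. Set
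$$R_i=\sum_vA_{iv},\qquad S_i=\sum_vA_{iv}\check x_v,\qquad G(z)=\frac{\sum_vw_ve^{x_v^\top z}\check x_v}{\sum_vw_ve^{x_v^\top z}} .$$
The Jacobian of $G$ is the covariance of $\check x_v$ with $x_v$ under weights comparable to uniform weights. The root mean square of $\check x_v-x_v$ is at most $2\varepsilon_0$, because $\|\cdot\|_F\le\|\cdot\|_*$. The Jacobian is thus within $C\varepsilon_0$ of a matrix that is at least $cI_k$. This proves claim 1.

The summands are independent. The mean of $R_i$ is of order $d$, $\tau_l\gamma_l$ or $\tau_l$ in the three cases, and each is of order $\mathcal I_l$ by (3). For $l=0$, conditioning on $A^{(1)}$ removes at most $\log n$ summands and multiplies the other edge probabilities by $1+O(1/n)$. Claims 2 and 3 follow.

**Case 2: $1/2\le\tau_l\le d_*$.** Drop the index $l$, and put $K_{ij}=(\tau/m)w_iw_je^{y_i^\top u_j}$. Edge probabilities equal these odds up to a factor $1+O(1/n)$. Norms of vectors indexed by $j$ refer to $\langle\cdot,\cdot\rangle$.

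*Step 1: weights on the endpoints.* For a function $\beta$ on the target nodes, let
$$\psi(j)=n^{-1}\sum_iw_iw_je^{y_i^\top u_j}\beta(i),\qquad\text{so that}\qquad\langle\psi,\phi_r\rangle=n^{-1}\sum_iw_iH_r(y_i)\beta(i).$$
Replacing $(1,y_i^\top)$ by $(1,\check x_i^\top)$ changes $\Gamma$ by at most $C\varepsilon_0\le\kappa/2$. By (C3c), for $s=1,\dots,k$ there is an affine function $\beta_s$ of $\check x_i$, bounded by $C$, with
$$\langle\psi_s,\phi_r\rangle=1\{r=s\},\qquad 0\le r\le k .$$
Let $\beta_0$ be the positive constant with $\langle\psi_0,\phi_0\rangle=1$. By (6), $\beta_0\asymp1$. The spectral gaps in (6) and (C3a) give
$$\|(K/\mu_s)^t\psi_s-\phi_s\|\le C(1-c)^t,\qquad 0\le s\le k,\quad t\ge0.\tag{7}$$

*Step 2: means.* Let $(\pi_t)$ be a probability vector supported on $\{t_0,\dots,T\}$, and write $\bar\pi_r=\sum_{t\ge r}\pi_t$. Summing over the paths in (2), define
$$Y_{is}=\sum_t\frac{\pi_t}{\tau\gamma\mu_s^t}\sum_{j_0,\dots,j_t,i'}A_{ij_0}\cdots A_{j_ti'}\,\beta_s(i').$$
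Path lengths are bounded. Removing distinctness restrictions from sums of products of edge probabilities therefore costs $O(1/n)$. Since $\sum_{i'}K_{i'j}\beta_s(i')=\tau(n/m)\psi_s(j)$, we obtain
$$EY_{is}=\tau w_i\tilde H_s(y_i)+o(1).$$
Here $\tilde H_s$ is defined like $H_s$, with $\sum_t\pi_t(K/\mu_s)^t\psi_s$ in place of $\phi_s$. By (7), $\tilde H_s-H_s$ and its gradient are bounded by $C(1-c)^{t_0}$ on $\mathbb B$. Fix $t_0$ to be a large constant. Then (C3b) and (6) give claims 1 and 2 for
$$R_i=qY_{i0},\qquad S_i=qB(Y_{i1},\dots,Y_{ik})^\top,\qquad G=B(\tilde H_1,\dots,\tilde H_k)^\top/\tilde H_0 .$$

*Step 3: variances.* Expand $\operatorname{Var}Y_{is}$ over pairs of paths from $i$. Edge-disjoint pairs have zero covariance. Over the other pairs, the products of the two means sum to $O(1/n)$. Pairs whose union contains a cycle also contribute $O(1/n)$, because the union has more edges than free vertices.

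Each remaining pair shares an initial segment $i,j_0,\dots,j_r$. The two paths then either separate for good or end with the same final edge. By (6), $K_{ij}\le C(\tau/m)\phi_0(j)$. The total probability of the segments that end at $j_r=j$ is therefore at most
$$\sum_{j_0}K_{ij_0}(K^r)_{j_0j}\le C\tau\mu_0^r/m .$$
Up to $O(1/n)$, the two separate continuations contribute $f_r(j)^2$, where
$$f_r=\mu_s^{-r}\sum_{t\ge r}\pi_t(K/\mu_s)^{t-r}\psi_s,\qquad \|f_r\|\le C\mu_s^{-r}\bar\pi_r$$
by (7). A common final edge contributes at most $C\pi_r^2/(\tau\gamma\mu_s^{2r})$. Since $\mu_s^2\ge\tau\mu_0$ and $\tau\ge1/2$,
$$\operatorname{Var}Y_{is}\le C\tau\,\mathcal E+o(1),\qquad \mathcal E=\sum_{r=0}^T\tau^{-r}\left(\bar\pi_r^2+\frac{\pi_r^2}{\gamma}\right).\tag{8}$$
This is an energy of the kind used for weighted majority rules by Evans et al. (2000).

*Step 4: weights on the lengths.* Put $\rho=\min(\tau,1)(1-\sqrt\gamma/2)$, and choose $\bar\pi_r=\rho^{r-t_0}$ for $t_0\le r\le T$. Then $\rho^2/\tau\le\rho/\max(\tau,1)<1$, and
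$$\mathcal E\le2^{t_0}\left\{t_0+\frac{1+(1-\rho)^2/\gamma}{1-\rho^2/\tau}+\frac{(\rho^2/\tau)^{T-t_0}}{\gamma}\right\}.\tag{9}$$
Choose $T=T(\gamma,\tau)$ so that the last term is at most one.

For $\tau\ge1$, the middle term is at most $C\tau/(\tau-1+\sqrt\gamma)$. For $\tau<1$, we have $1-\rho\asymp1-\tau+\sqrt\gamma$, and the middle term is at most $C(1-\rho)/\gamma$. In both cases (3) gives $\mathcal E\le C/q$. Hence $\operatorname{Var}(qY_{is})\le C\tau q+o(1)$, which is claim 3. ∎

**Combining the sources.** Fix $h\le\varepsilon_0$ and write $I=I(h)$. Sums below are over $l\in\{0\}\cup\mathcal A_h$. Regard $R^l$ and $S^l$ as linear functions of a feature vector $\xi$, and define
$$\Psi_\xi(z)=z+\sum_l\{(R^l)_+G_l(z)-S^l\},\qquad W=\sum_l(R^l)_+ .$$
The map $\Psi_\xi$ is strongly monotone with modulus $1+cW$. So there is a unique $F(\xi)\in\mathbb B$ such that
$$\Psi_\xi(F(\xi))^\top\{z-F(\xi)\}\ge0\quad\text{for all }z\in\mathbb B .\tag{10}$$
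Existence follows from Brouwer's theorem applied to $z\mapsto\operatorname{Proj}_{\mathbb B}\{z-\Psi_\xi(z)\}$. Strong monotonicity and (10) also give
$$|F(\xi)-z_i|\le\frac{|\Psi_\xi(z_i)|}{1+cW},\qquad |F(\xi)-F(\xi')|\le\sup_{z\in\mathbb B}|\Psi_\xi(z)-\Psi_{\xi'}(z)|.\tag{11}$$

The sources are conditionally independent. At $\xi=\xi_i$, Lemma 3 and Chebyshev's inequality therefore give $P(W<cI)\le C/I+o(1)$ and
$$E|\Psi_{\xi_i}(z_i)|^2\le CI+C\Big(\sum_l\mathcal I_l|y_i^l-z_i|\Big)^2+o(1).$$
Use (11) when $W\ge cI$, and the bound $2M$ otherwise. Averaging over $i$ and applying Jensen's inequality with weights $\mathcal I_l/I$, we get
$$\frac1n\sum_iE|F(\xi_i)-z_i|^2\le C\{h^2+1/I(h)\}+o(1).\tag{12}$$
If the minimizer defining $\mathcal R$ is at most $\varepsilon_0$, use it in (12). Otherwise use $h=0$, since $1/I(0)\le1\le\mathcal R/\varepsilon_0^2$. In either case the bound is $C\mathcal R+o(1)$.

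The function $F$ depends on the parameters and on the conditioning. By (11), however, all such functions are bounded, depend on a fixed finite set of coordinates, and have a common Lipschitz constant determined by the design. Those coordinates of $\xi_i$ have uniformly bounded first moments.

Given $\eta>0$, choose a cube that contains these coordinates with probability at least $1-\eta$. By the Arzelà–Ascoli and Weierstrass theorems, a fixed finite initial segment of $F_1,F_2,\dots$ approximates every such $F$ within $\eta$ on the cube. Taking $\eta=\mathcal R\le1$ and removing the conditioning gives
$$E\min_{r\le r_n}n^{-1}\|X^{(r)}-Z\|_F^2\le C\mathcal R+o(1).\tag{13}$$

Theorem 1 follows from (13) and the next lemma.

**Lemma 4 (debiasing).** $E\,\ell(\hat Z,Z)\le C\,E\min_{r\le r_n}n^{-1}\|X^{(r)}-Z\|_F^2+o(1)$.

*Proof.* Condition on $A^{(1)}$, $A^{(2)}$ and all sources. This fixes the candidates. Let $K^t$ be the matrix of target odds. The entries of $A^{(3)}$ are independent with means $(1+O(1/n))K^t_{ii'}/3$, except that they vanish on the edges of $A^{(1)}+A^{(2)}$. The expected number of these exceptions is $O(n)$.

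Write $\Delta_X=(x_{i_1}-x_{i_3})^\top(x_{i_2}-x_{i_4})$ and
$$\bar Q(X)=\frac1{9(nd)^2}\sum_{i_1,\dots,i_4}K^t_{i_1i_2}K^t_{i_3i_4}\log(1+e^{-\Delta_X}).$$
Uniformly over candidates, the conditional mean of $Q/(nd)^2$ differs from $\bar Q$ by a term of expectation $O(1/n)$. Two summands of $Q$ are correlated only if they share an edge, so $\operatorname{Var}Q=O(n^3)$. Therefore
$$E\max_{r\le r_n}\left|Q(X^{(r)})/(nd)^2-\bar Q(X^{(r)})\right|=O(\sqrt{r_n/n})=o(1).\tag{14}$$

Exchanging $i_2$ and $i_4$ changes the sign of $\Delta_X$, and
$$K^t_{i_1i_2}K^t_{i_3i_4}\big/\big(K^t_{i_1i_4}K^t_{i_3i_2}\big)=e^{\Delta_Z}.$$
Pairing the two terms shows that $\bar Q(X)-\bar Q(Z)$ is a sum of Kullback–Leibler divergences between Bernoulli laws with means $\sigma(\Delta_Z)$ and $\sigma(\Delta_X)$. The weights are of order $n^{-4}$ and both arguments are bounded. Hence
$$\bar Q(X)-\bar Q(Z)\asymp n^{-4}\sum(\Delta_X-\Delta_Z)^2=4n^{-2}\|J(XX^\top-ZZ^\top)J\|_F^2 .$$
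The right side is at most $Cn^{-1}\|X-Z\|_F^2$. By (4), it is at least $c\,\ell(X,Z)$. Together with (14), this proves the lemma. ∎

### S3 Proofs of Theorem 2 and Corollary 1

**The prior.** Fix $\varepsilon\in(0,1]$ and a set of sources $\mathcal S\supseteq\mathcal A_\varepsilon$. Give every node an independent uniform label $\omega_v\in\{\pm1\}^k$. Call the first $\lceil n/2\rceil$ target nodes *anchors* and the other target nodes *free*. Node $v$ has position $D_v\omega_v$. Here $D_v=I_k$ for anchors and extra nodes, and $D_v=\operatorname{diag}(\varepsilon,0,\dots,0)$ for free nodes.

For $l\in\mathcal S$, put $U_{0l}=Z$. For $l\notin\mathcal S$, let $U_{0l}$ be $Z$ with its free rows set to zero. Then $\|U_{0l}-Z\|_*\le\varepsilon\sqrt n\le\delta_l\sqrt n$. Given the anchors, the sources outside $\mathcal S$ are independent of the free labels and the other networks, so we ignore them.

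Set $a_i^t=0$ and $\theta=\tanh1$. In source $l$, give all nodes the same value $a^l$, determined by
$$\lambda_l=\tau_le^{2a^l}\cosh^k(1),\qquad \lambda_l\theta^2=\tau_l':=\tau_l(1+\gamma_l).$$
Then $|a^l|$ is bounded in terms of $k$.

This prior gives $\mathcal F_n$ probability $1-o(1)$. Indeed, the label frequencies converge to uniform, so all limiting covariances are at least $I_k/2$. The nonzero eigenvalues of $K$ converge to $\lambda_l\theta^{|S|}$ for $S\subseteq\{1,\dots,k\}$, with limiting eigenfunctions $\prod_{s\in S}\omega_s$. Thus $\mu_k^2/\mu_0\to\tau_l'>\tau_l$, and (C3a) holds. Up to an orthogonal change of basis, which $B$ absorbs, $g$ converges in $C^1(\mathbb B)$ to the coordinatewise hyperbolic tangent. By sign symmetry, $\Gamma$ converges in the same basis to a diagonal matrix whose diagonal entries are bounded below in terms of $k$. So (C1)–(C3) hold for suitable $M_0$ and $\kappa_0$.

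**Reduction to signs.** Reveal the anchors. Given $\hat Z$, let $T$ be the rigid motion that best aligns all its rows with $Z$, and let $T'$ be the one that best aligns the anchors. The motion $T'T^{-1}$ moves the anchors by at most $C\ell(\hat Z,Z)^{1/2}$ in root mean square. It is affine, and the anchors have covariance at least $I_k/2$ with probability $1-o(1)$. It therefore moves every point of $[-1,1]^k$ by at most $C\ell(\hat Z,Z)^{1/2}$. Consequently,
$$n^{-1}\sum_i|T'\hat z_i-z_i|^2\le C\,\ell(\hat Z,Z).$$
For a free node, estimate $\omega_{i1}$ by the sign of the first coordinate of $T'\hat z_i$. Each mistake adds at least $\varepsilon^2$ to the sum. This proves the following reduction.

(∗) *If every estimator of the free signs that knows the anchors has average error probability at least $1/4-o(1)$, then the maximum risk is at least $c\varepsilon^2-o(1)$.*

**Reduction to a tree.** In the target and in each source in $\mathcal S$, the edge $vv'$ has probability $(1+O(1/n))\,p_{vv'}f_{vv'}(\omega)$, where
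$$f_{vv'}(\omega)=\prod_{s=1}^k(1+\theta_{vv's}\,\omega_{vs}\omega_{v's}),\qquad \theta_{vv's}=\tanh\{(D_vD_{v'})_{ss}\}.$$
The factor $p_{vv'}$ does not involve the labels. It equals $\prod_s\cosh\{(D_vD_{v'})_{ss}\}$ times $d/n$ in the target, and the same product times $\tau_le^{2a^l}/n_l$ in source $l$.

Consider the union of any of these networks and a root node. Breadth-first exploration shows that the labelled ball of fixed radius $t$ converges in total variation to a multitype Poisson Galton–Watson tree. The numbers of children of each kind have means $\lim\sum_{v'}p_{vv'}$ and are independent of the labels. Each label coordinate passes along each edge independently, with correlation $\theta_{vv's}$.

Now reveal all labels outside a set $\mathcal H$ that is determined by the unlabelled ball and lies within distance $t-1$ of the root. The posterior on $\mathcal H$ is within $o_P(1)$ of the tree posterior, by the argument of Mossel et al. (2015). To see this, note that it is proportional to the product of the edge and non-edge factors that meet $\mathcal H$. The edge factors agree with those of the tree up to $1+o_P(1)$. The non-edges at $v\in\mathcal H$ contribute
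$$\exp\Big\{-\sum_{v'}p_{vv'}f_{vv'}(\omega)+o_P(1)\Big\}=\exp\Big\{-\sum_{v'}p_{vv'}+o_P(1)\Big\}.$$
This holds for all $2^k$ values of $\omega_v$ by the law of large numbers. The ball has size $O_P(1)$, so these factors cancel from the posterior.

On the tree, the label coordinates are independent given the shape. Fix one coordinate $s$. Let $\chi(v)$ be the expected squared posterior mean of $\omega_{vs}$, given the shape, when the revealed labels in the subtree of $v$ are observed. Then $\chi(v)=1$ if $v$ is revealed. Otherwise,
$$1-\chi(v)\ge\prod_{v'\text{ child of }v}\{1-\theta_{vv's}^2\,\chi(v')\}.\tag{15}$$

This percolation comparison goes back to Evans et al. (2000), and we include its proof. Crossing an edge multiplies a posterior mean by $\theta_{vv's}$. Next take two conditionally independent observations with posterior means $m_1$ and $m_2$. Their joint law has density $1+m_1m_2$ with respect to the product of their marginals. The combined posterior mean is $m_{12}=(m_1+m_2)/(1+m_1m_2)$. Therefore
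$$E(1-m_{12}^2)=E_{\otimes}\frac{(1-m_1^2)(1-m_2^2)}{1+m_1m_2}\ge(1-Em_1^2)(1-Em_2^2).$$
The inequality uses the symmetry of $m_1$ and the bound $(1+x)^{-1}+(1-x)^{-1}\ge2$. Induction over the children gives (15).

**Proof of Theorem 2.** Take $\varepsilon^2=c_0\mathcal R$, with $c_0\le1/2$, and $\mathcal S=\mathcal A_\varepsilon$. Since $\varepsilon^2+1/I(\varepsilon)\ge\mathcal R$, we have $\varepsilon^2I(\varepsilon)\le2c_0$.

Root the union of the networks at a free node $i$. Let $\mathcal H$ consist of $i$ and the extra nodes within distance $t-1$. Let $x_r$ be the mean of $\chi$ at an extra node of source $l$ that lies $r$ levels above the boundary. Such a node has on average $\lambda_l$ extra children and at most $\lambda_l\gamma_l$ target children. All correlations are at most $\theta$. By (15) and the Poisson generating function,
$$x_0=1,\qquad x_{r+1}\le1-\exp\{-\tau_l'(x_r+\gamma_l)\}.$$
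The map on the right is increasing and concave, so $\limsup_r x_r$ is at most its fixed point $x_*\in(0,1)$.

If $\tau_l\le2$, then
$$x_*+x_*^2/2\le\tau_l'(x_*+\gamma_l)\le\tau_lx_*+6\gamma_l,$$
so $x_*\le\tau_l-1+\{(\tau_l-1)^2+12\gamma_l\}^{1/2}$. Concavity in $\gamma_l$ gives $x_*\le12q_l$. The same bound is trivial for $\tau_l>2$.

Every edge at the root has correlation at most $\varepsilon$. For large $t$, (15) therefore gives
$$E\chi(i)\le C\varepsilon^2\Big\{d+\sum_{l\in\mathcal S}\tau_l(\gamma_l+13q_l)\Big\}\le C\varepsilon^2I(\varepsilon)\le\frac14,$$
provided that $c_0$ is small. The Bayes error for $\omega_{i1}$ is then at least $\{1-\sqrt{E\chi(i)}\}/2-o(1)\ge1/4-o(1)$. Statement (∗) completes the proof. ∎

**Proof of Corollary 1.** For the upper bounds, use Case 1 of Lemma 3 for every source. Sum over the shared nodes when the extra nodes are discarded. Sum over the extra nodes, with $\check x_j=u_j$, when they are revealed. For the lower bounds, take $\mathcal H=\{i\}$ above. Source $l$ then contributes at most $C\varepsilon^2\tau_l\gamma_l$ to $E\chi(i)$ in the first case and $C\varepsilon^2\tau_l$ in the second. ∎

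### S4 Proof of Theorem 3

**Part (a).** Round all initial estimates to a fixed grid, with error at most $\varepsilon_0/2$. Our choice of $d_*$ leaves room for this error. The target broadcasts its rounded estimates using $O(n)$ bits. The coordinates in (2) now lie on a fixed lattice. The proof of (13) uses only finitely many of them, and only inside a fixed cube. Each source sends these coordinates clipped to that cube, which takes $O(1)$ bits per target node. Set the unsent coordinates to zero. Then (13) and Lemma 4 apply unchanged.

**Part (b).** By conditioning on the protocol's randomness, we may assume that it is deterministic. Use the prior of Section S3 with $\varepsilon^2=c_0/d$ and $\mathcal S=\{1,\dots,L\}$. Fix a source, with graph $A$, labels $\omega$ and message $\mathsf m$. Writing $\mathrm I$ for mutual information, we first prove
$$\mathrm I(\omega;\mathsf m)=o(n).\tag{16}$$

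*Step 1: pairs of labels are not learned.* Consider the tree for this source alone. For every kind of parent and every coordinate, the expected sum of squared correlations over the children is at most
$$\zeta=\tau_l'(1+\gamma_l)=\tau_l(1+\gamma_l)^2<1 .$$
Hide the entire ball of radius $t-1$ around a node $v$. By (15), $E\chi(v)\le\zeta^t$ for each coordinate. Any other fixed node $v'$ lies outside the ball with probability $1-o(1)$.

Letting $n\to\infty$ and then $t\to\infty$ shows that the law of $\omega_v$ given $(A,\omega_{v'})$ tends to uniform in probability. Hence
$$\bar f_{vv'}:=E\{f_{vv'}(\omega)\mid A\}\to1\quad\text{in probability}.\tag{17}$$
The convergence is uniform over pairs, since there are finitely many kinds of nodes.

*Step 2: posterior samples are nearly independent.* We use posterior replicas, a standard device in the statistical physics of inference. Fix $r$, and draw $\omega^1,\dots,\omega^r$ independently from the posterior given $A$. Let $\mathsf D_r$ be the Kullback–Leibler divergence of their joint unconditional law from the uniform law.

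Let $P_0$ have independent edges with probabilities $p_{vv'}$. Let $\mathsf L_\omega$ be the likelihood ratio of $A$ given $\omega$ with respect to $P_0$, and let $\bar{\mathsf L}$ be its prior average. The law of $(A,\omega^1,\dots,\omega^r)$ has density $\bar{\mathsf L}^{1-r}\prod_a\mathsf L_{\omega^a}$ with respect to $P_0$ times the uniform law. Since $E\log\bar{\mathsf L}\ge0$, its divergence from that product is at most $E\log\prod_a\mathsf L_{\omega^a}$.

By the chain rule and the Donsker–Varadhan inequality, the same divergence is at least
$$\mathsf D_r+E\log\prod_a\mathsf L_{\omega^a}-E\log E_{P_0}\prod_a\mathsf L_{\omega^a}.$$
Thus $\mathsf D_r\le E\log E_{P_0}\prod_a\mathsf L_{\omega^a}$, where the inner expectation is over $A$ with the labels fixed. It factorizes over pairs of nodes. The factor for $vv'$ is
$$1+p_{vv'}\Big[\prod_af_{vv'}(\omega^a)-1-\sum_a\{f_{vv'}(\omega^a)-1\}\Big]+O(n^{-2}).$$
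Use $\log(1+x)\le x$ and the conditional independence of the replicas. Since $f_{vv'}\le2^k$ and $\sum p_{vv'}=O(n)$, (17) gives
$$\mathsf D_r\le\sum_{v<v'}p_{vv'}\,E\{\bar f_{vv'}^{\,r}-1-r(\bar f_{vv'}-1)\}+O(1)=o(n).$$

*Step 3: the message.* Each pair $(\omega^a,\mathsf m)$ has the law of $(\omega,\mathsf m)$. Subadditivity of conditional entropy therefore yields
$$bn\ge\mathrm I(\omega^1,\dots,\omega^r;\mathsf m)\ge r\,\mathrm I(\omega;\mathsf m)-\mathsf D_r .$$
Hence $\limsup_n\mathrm I(\omega;\mathsf m)/n\le b/r$. As $r$ is arbitrary, (16) follows.

*Step 4: the risk.* Let $\mathsf s$ be the vector of free signs. Compare the target network with the one whose free positions are zero. The divergence between them is at most $C\varepsilon^2dn$, which bounds $\mathrm I(\mathsf s;A^t\mid\text{anchors})$. The target network and the messages are independent given $Z$. By (16),
$$\mathrm I(\mathsf s;A^t,\mathsf m_1,\dots,\mathsf m_L\mid\text{anchors})\le Cc_0n+o(n).$$
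The signs are independent, so their individual mutual informations with the data sum to at most this amount. For small $c_0$, Pinsker's inequality shows that their average error probability is at least $1/4$. Statement (∗) gives the lower bound $c/d$. ∎
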